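# Short Proofs of Finite-Sample Bounds for Average-Reward TD Learning and Span-Contractive Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Maguluri proved mean-square error bounds for average-reward TD(λ) with linear function approximation. Their theorem concerns one trajectory of a finite, irreducible and aperiodic Markov chain, with suitably chosen constant or diminishing step sizes. We give a short, self-contained proof of this theorem, with weaker step-size conditions and smaller constants. The proof runs the simple analysis of projected TD learning on the unprojected iterates, using a random radius supplied by the trajectory. It needs no Grönwall lemma, preliminary stability theorem or Poisson equation. One further telescoping sum removes the logarithmic factor. We also recover, up to absolute constants, their bound for synchronous Q-learning under a span-contraction hypothesis, using an explicit $\ell_p$ seminorm in place of two infimal convolutions.

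## 1 Introduction

In average-reward reinforcement learning, an agent is judged by its long-run reward per step. Value functions are then determined only up to a constant, so error bounds must disregard one direction. Zhang, Zhang and Maguluri [1] obtained such bounds for TD(λ) and for a synchronous form of Q-learning.

Most of the work in the TD bound comes from one difficulty. The iterate is correlated with the next observation, and the resulting bias grows with the iterate, which has no a priori bound. If the algorithm is projected onto a ball, the bias is a Lipschitz function of the iterate and is easy to estimate [3]. We show that the same estimate applies, almost unchanged, without the projection.

### 1.1 Contributions and techniques

**TD learning.** Theorem 1 implies both parts of [1, Theorem 1], including the explicit constants. We replace the projection radius by a random variable $\rho$, which is essentially the largest error during the last mixing time. During that time the iterates travel at most $\rho/22$, so $\rho$ is controlled by the current error. We bound every error term by a multiple of $\rho^2$ and convert to the current error once. The radius is used only after conditional expectations have been taken, so it need not be known at the start of the window.

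**Q-learning.** Theorem 2 treats span contractions under martingale noise whose variance grows at most quadratically. For large $p$, such a map also contracts the $\ell_p$ norm of the pairwise differences of coordinates. The square of this seminorm is already smooth, so there is no Lyapunov function to construct.

### 1.2 Related literature

**TD learning.** Tsitsiklis and Van Roy [2] introduced average-reward TD(λ) with linear features and established its negative drift. We take from Bhandari, Russo and Singal [3] the device of going back one mixing time and using a Lipschitz bound.

Srikant and Ying [4] removed the projection through Grönwall-type estimates on the displacement of the iterates. This method was extended in [5] and is followed in [1], where the bias is split into three separately estimated terms. Our inequality (A.3) is a variant of those displacement estimates. We obtain it by letting a maximum bound itself, as in the local theory of differential equations. Our simplification is to organize the entire estimate around this one maximum.

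The closest work in purpose, and the simplest earlier unprojected analysis we know, is that of Mitra [6]. For constant-step TD(0), he first proves a uniform second-moment bound by induction, using a four-term splitting of the bias. He then uses that bound to derive the rate. His residual error depends on the initial iterate, whereas that of [1] does not. Our proof has no boundedness stage, keeps the residual independent of the initial iterate, and covers both step-size rules at once.

Haque and Maguluri [7] remove the logarithmic factor using the Poisson equation. The rate in our Corollary 1 is therefore known, and our telescoping sum can be viewed as a finite substitute for that equation.

**Q-learning.** The generalized Moreau envelope was introduced for contractive stochastic approximation in [8] and adapted to seminorms in [1, 9]; see the survey [10]. Chandak [11] avoids the envelope for norm contractions by using averaged noise, auxiliary iterates and a boundedness induction. Our proof uses none of these. Squared $\ell_p$ norms are known Lyapunov functions for $\ell_p$ contractions [8, 10], and approximating $\ell_\infty$ by $\ell_p$ is classical, for example in the ODE analysis of [12, Chapter 10]. We apply these ideas to pairwise differences, with $p$ chosen according to the contraction factor.

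## 2 Problem Setting

Consider a Markov decision process with finite state space $\mathcal S$, finite action space $\mathcal A$ and rewards in $[0,1]$. A fixed policy $\mu$ induces a chain $\{s_t\}$ with transition matrix $P$ and reward vector $\mathcal R$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbf 1$ for the all-ones vector. Initial iterates are arbitrary and deterministic. Section 3 uses the following assumption.

**Assumption 1.** The matrix $P$ is irreducible and aperiodic.

Let $\pi$ be its stationary distribution, $D:=\operatorname{diag}(\pi)$, and $r(\mu):=\pi^\top\mathcal R$.

## 3 Policy Evaluation: TD Learning

### 3.1 The algorithm

Let $\Phi\in\mathbb R^{|\mathcal S|\times d}$ be a feature matrix with rows $\phi(i)^\top$.

**Assumption 2.** The columns of $\Phi$ are linearly independent, and $\|\phi(i)\|\le1$ for all $i$.

Fix $\lambda\in[0,1)$ and $c_\alpha>0$, and put $L:=1/(1-\lambda)$. Starting from $z_{-1}=0$, TD(λ) performs the updates

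$$
\begin{aligned}
z_t&=\lambda z_{t-1}+\phi(s_t),\\
\bar r_{t+1}&=\bar r_t+c_\alpha\beta_t\big(\mathcal R(s_t)-\bar r_t\big),\\
\theta_{t+1}&=\theta_t+\beta_t\big(\mathcal R(s_t)-\bar r_t+(\phi(s_{t+1})-\phi(s_t))^\top\theta_t\big)z_t .
\end{aligned}\tag{3.1}
$$

The coefficients of this recursion are functions of the Markov chain $X_t:=(s_t,s_{t+1},z_t)$:

$$
A(X_t):=\begin{bmatrix}-c_\alpha&0\\-z_t&z_t(\phi(s_{t+1})-\phi(s_t))^\top\end{bmatrix},
\qquad
b(X_t):=\mathcal R(s_t)\begin{bmatrix}c_\alpha\\z_t\end{bmatrix}.
$$

Since $\|z_t\|\le L$, bounding the operator norm by the Frobenius norm gives

$$
\|A(X_t)\|,\ \|b(X_t)\|\le\eta:=\sqrt{c_\alpha^2+5L^2}.
$$

Let $A$ and $b$ be their expectations for the two-sided stationary chain, in which $z_t=\sum_{k\ge0}\lambda^k\phi(s_{t-k})$.

### 3.2 The limit point and the mixing time

Let $E:=\operatorname{span}\{\phi(i)-\phi(j):i,j\in\mathcal S\}$, with orthogonal projection $\Pi_E$. Then $E^\perp=\{\theta:\Phi\theta\text{ is constant}\}$, so $E$ is the subspace used in [1]. Define

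$$
P^{(\lambda)}:=(1-\lambda)\sum_{k\ge0}\lambda^kP^{k+1},\qquad
T^{(\lambda)}v:=\sum_{k\ge0}\lambda^kP^k\big(\mathcal R-r(\mu)\mathbf 1\big)+P^{(\lambda)}v,
$$

$$
\Delta:=\min_{\theta\in E,\ \|\theta\|=1}\theta^\top\Phi^\top D(I-P^{(\lambda)})\Phi\theta .
$$

As in [1], the definition of $\Delta$ presupposes $E\ne\{0\}$. The projected Bellman equation, written as its normal equations, is

$$
F(\theta):=\Phi^\top D\big(T^{(\lambda)}\Phi\theta-\Phi\theta\big)=0.\tag{3.2}
$$

**Lemma 1.** *Under Assumptions 1 and 2, $\Delta>0$, and the solution set of (3.2) is $\theta^*+E^\perp$ for a unique $\theta^*\in E$. The vector $\Theta^*:=(r(\mu),\theta^*)$ satisfies $A\Theta^*+b=0$. If moreover*

$$
c_\alpha\ge\frac\Delta2+\frac{L^2}{2\Delta},\tag{3.3}
$$

*then $\Theta^\top A\Theta\le-\frac\Delta2\|\Theta\|^2$ for all $\Theta\in\mathbb R\times E$.*

To measure mixing, let

$$
m(j):=\sup_x\max\Big\{\big\|\mathbb E[A(X_j)\mid X_0=x]-A\big\|,\ \big\|\mathbb E[b(X_j)\mid X_0=x]-b\big\|\Big\},
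$$

where $x$ ranges over the states of $\{X_t\}$. Let $\tau(\epsilon)$ be the least positive integer such that $m(j)\le\epsilon$ for all $j\ge\tau(\epsilon)$.

**Lemma 2.** *Under Assumptions 1 and 2, $m(j)$ decays geometrically. In particular, there is a constant $K$ such that $\tau(\epsilon)\le K\ln(1/\epsilon)$ for $0<\epsilon\le1/2$.*

### 3.3 Finite-time bounds

Write $\Theta_t:=(\bar r_t,\Pi_E\theta_t)$. The error to be bounded is

$$
u_t:=\mathbb E\|\Theta_t-\Theta^*\|^2=\mathbb E\big[(\bar r_t-r(\mu))^2\big]+\mathbb E\|\Pi_E(\theta_t-\theta^*)\|^2 .
$$

Set

$$
\xi_1:=\big(\|\Theta_0\|+\|\Theta_0-\Theta^*\|+1\big)^2,\qquad
\xi_2:=44\eta^2\big(\|\Theta^*\|+1\big)^2,\qquad
h_t:=\sum_{k=t-\tau(\beta_t)}^{t-1}\beta_k .
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (3.3) hold.*

*(a) Let $\beta_t=\beta>0$ with $\beta\tau(\beta)\le\Delta/(44\eta^2)$. Then, for all $T\ge\tau(\beta)$,*

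$$
u_T\le\xi_1\Big(1-\frac{\Delta\beta}2\Big)^{T-\tau(\beta)}+\xi_2\frac{\beta\,\tau(\beta)}\Delta .
$$

*(b) Let $\beta_t=c_1/(t+c_2)$ with $c_1>2/\Delta$ and $c_2>0$. Let $t^*$ be a positive integer such that $\sum_{k<t^*}\beta_k\le1/(2\eta)$, and such that $\tau(\beta_t)\le t$ and $h_t\le\Delta/(44\eta^2)$ for all $t\ge t^*$. Then, for all $T\ge t^*$,*

$$
u_T\le\xi_1\Big(\frac{t^*+c_2}{T+c_2}\Big)^{\Delta c_1/2}+\xi_2\,\frac{2c_1^2}{\Delta c_1-2}\cdot\frac{\tau(\beta_T)}{T+c_2}.
$$

**Comparison with [1, Theorem 1].** The hypotheses there imply ours, and our conclusions imply the ones there.

- It is assumed there that $c_\alpha\ge\Delta(1+w\sqrt{w^2-1})$, where $w=L/\Delta\ge1$. This lower bound is at least $\Delta w^2\ge\Delta(1+w^2)/2$, which gives (3.3).
- The step sizes there satisfy $h_t\le\min\{1/(4\eta),\Delta/(228\eta^2)\}$. Our condition $\tau(\beta_t)\le t$ only says that $h_t$ is defined.
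- The first terms of the bounds agree with those in [1, Appendix A.3]. The calculation there gives $\xi_2$ with $456$ in place of $44$.
- In (b), Lemma 2 and $T+c_2+1\le2(T+c_2)$ bound our second term by
$$
\xi_2\frac{4c_1^2K}{\Delta c_1-2}\cdot\frac{\ln(T+c_2)-\ln c_1}{T+c_2+1}.
$$
This is the term in [1], with $4$ in place of $8e$.

**Corollary 1.** *Under the hypotheses of Theorem 1, the factor $\tau(\beta)$ or $\tau(\beta_T)$ in the second term of each bound can be replaced by the finite constant $\sigma:=1+\frac1{2\eta}\sum_{j\ge1}m(j)$. In particular, $u_T=O(1/T)$ in case (b).*

The proofs are in Appendix A.

## 4 Control: Q-Learning

### 4.1 The algorithm

Let $n:=|\mathcal S||\mathcal A|\ge2$. The span seminorm on $\mathbb R^n$ is

$$
\|x\|_{\rm sp}:=\min_{c\in\mathbb R}\|x-c\mathbf 1\|_\infty=\tfrac12\max_{i,j}|x_i-x_j|.
$$

Consider iterates, adapted to a filtration $\{\mathcal F_t\}$, of the form

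$$
Q_{t+1}=Q_t+\beta_t\big(H(Q_t)+w_t-Q_t\big).\tag{4.1}
$$

The next hypothesis is [1, Assumption 4] for the span seminorm.

**Assumption 3.** The map $H$ is a $\gamma$-contraction in $\|\cdot\|_{\rm sp}$ for some $\gamma\in[0,1)$, and $\|H(Q^*)-Q^*\|_{\rm sp}=0$ for some $Q^*$. For constants $V_0,V_1\ge0$,

$$
\mathbb E[w_t\mid\mathcal F_t]=0,\qquad
\mathbb E\big[\|w_t\|_{\rm sp}^2\mid\mathcal F_t\big]\le V_0+V_1\|Q_t-Q^*\|_{\rm sp}^2 .
$$

In the synchronous $J$-step Q-learning of [1], each entry of the sample $H(Q_t)+w_t$ is a sum of $J$ rewards and one entry of $Q_t$, and $H(Q_t)$ is the conditional mean of the sample. Both vectors have entries in $[\min Q_t,\ \max Q_t+J]$, so $\|w_t\|_{\rm sp}\le J+2\|Q_t\|_{\rm sp}$. The noise conditions therefore hold with

$$
V_0=2(J+2\|Q^*\|_{\rm sp})^2,\qquad V_1=8.\tag{4.2}
$$

The contraction property remains a hypothesis.

### 4.2 Finite-time bounds

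**Theorem 2.** *Suppose that Assumption 3 holds. Put $g:=1-\gamma$, and let $0<\beta_0\le g^2/\big((2+30V_1)\ln n\big)$.*

*(a) If $\beta_t=\beta$, then for all $T\ge0$,*

$$
\mathbb E\|Q_T-Q^*\|_{\rm sp}^2\le\frac32(1-g\beta)^T\|Q_0-Q^*\|_{\rm sp}^2+\frac{15V_0\ln n}{g^2}\,\beta .
$$

*(b) If $\beta_t=c_1/(t+c_2)$ with $gc_1>1$, then for all $T\ge0$,*

$$
\mathbb E\|Q_T-Q^*\|_{\rm sp}^2\le\frac32\Big(\frac{c_2}{T+c_2}\Big)^{gc_1}\|Q_0-Q^*\|_{\rm sp}^2+\frac{15V_0c_1^2\ln n}{g(gc_1-1)(T+c_2)} .
$$

With (4.2), the step-size condition reads $\beta_0\le g^2/(242\ln n)$, which includes the range $\beta\le g^2/(288\ln n)$ of [1, Appendix B]. Taking $c_1=2/g$ or $4/g$ makes the last term of order $(J^2+\|Q^*\|_{\rm sp}^2)\ln n/(g^3(T+c_2))$, as in [1].

That paper uses the smaller values $V_0=2(J^2+\|Q^*\|_{\rm sp}^2)$ and $V_1=2$, which we have not verified. For Q-learning we therefore claim agreement only up to absolute constants. The proof is in Appendix B.

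## 5 Conclusion

Each theorem reduces to a scalar recursion once the right quantity is chosen. For TD learning it is the largest error over one mixing time. For span-contractive Q-learning it is an $\ell_p$ norm of pairwise differences.

## References

[1] S. Zhang, Z. Zhang and S. T. Maguluri. Finite sample analysis of average-reward TD learning and Q-learning. *NeurIPS*, 2021.

[2] J. N. Tsitsiklis and B. Van Roy. Average cost temporal-difference learning. *Automatica*, 1999.

[3] J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

[4] R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.

[5] Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke and S. T. Maguluri. Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. *Automatica*, 2022.

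[6] A. Mitra. A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476, 2024.

[7] S. U. Haque and S. T. Maguluri. Stochastic approximation with unbounded Markovian noise: a general-purpose theorem. arXiv:2410.21704, 2024.

[8] Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam. Finite-sample analysis of stochastic approximation using smooth convex envelopes. arXiv:2002.00874, 2020.

[9] Z. Chen, S. Zhang, Z. Zhang, S. U. Haque and S. T. Maguluri. A non-asymptotic theory of seminorm Lyapunov stability: from deterministic to stochastic iterative algorithms. arXiv:2502.14208, 2025.

[10] Z. Chen and S. T. Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309, 2026.

[11] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach. arXiv:2607.17595, 2026.

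[12] V. S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[13] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[14] K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 1954.

[15] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

# Appendices

## A Proofs in Section 3

### A.1 Proof of Lemma 1

The matrix $P^{(\lambda)}$ is stochastic and preserves $\pi$, so it satisfies the standard Dirichlet-form identity

$$
v^\top D(I-P^{(\lambda)})v=\frac12\sum_{i,j}\pi_iP^{(\lambda)}_{ij}(v_i-v_j)^2 .
$$

Since $P^{(\lambda)}\ge(1-\lambda)P$ entrywise and $P$ is irreducible, the right side vanishes only for constant $v$. For nonzero $\theta\in E$, the vector $\Phi\theta$ is not constant. Hence $\Delta>0$ by compactness.

The affine map $F$ is invariant under translation by $E^\perp$, because $P^{(\lambda)}\mathbf 1=\mathbf 1$. It takes values in $E$, because $\pi^\top(T^{(\lambda)}v-v)=0$ for every $v$. Its linear part is injective on $E$, because $\Delta>0$. Thus $F$ has exactly one zero $\theta^*$ in $E$, and its zero set is $\theta^*+E^\perp$.

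In steady state, $\mathbb E[\phi(s_{t-k})f(s_t)]=\Phi^\top DP^kf$ for every $f\in\mathbb R^{\mathcal S}$. Summing with weights $\lambda^k$ and using $\sum_k\lambda^k(P^{k+1}-P^k)=P^{(\lambda)}-I$ gives

$$
A=\begin{bmatrix}-c_\alpha&0\\-L\Phi^\top\pi&\Phi^\top D(P^{(\lambda)}-I)\Phi\end{bmatrix},\qquad
b=\begin{bmatrix}c_\alpha r(\mu)\\\Phi^\top D\sum_k\lambda^kP^k\mathcal R\end{bmatrix}.
$$

Therefore $A\Theta^*+b=(0,F(\theta^*))=0$. Finally, $\|\Phi^\top\pi\|\le1$, so for $\Theta=(r,\theta)\in\mathbb R\times E$, condition (3.3) gives

$$
-\Theta^\top A\Theta\ge c_\alpha r^2-L|r|\|\theta\|+\Delta\|\theta\|^2
\ge\Big(c_\alpha-\frac{L^2}{2\Delta}\Big)r^2+\frac\Delta2\|\theta\|^2\ge\frac\Delta2\|\Theta\|^2 .\qquad\square
$$

### A.2 Proof of Lemma 2

Let $j\ge1$ and $k=\lceil j/2\rceil$. Delete from $z_j$ the contributions of times before $k$. This changes $A(X_j)$ and $b(X_j)$ by $O(\lambda^{j/2})$, both in steady state and uniformly over starting states.

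What remains is a uniformly bounded function of $(s_k,\dots,s_{j+1})$. By the Markov property, its expectation given $X_0$ differs from its stationary expectation by at most a constant times $\max_i\|P^{k-1}(i,\cdot)-\pi\|_{\rm TV}$. For a finite irreducible aperiodic chain, this distance decays geometrically [13, Theorem 4.9]. $\square$

### A.3 A scalar recursion

Both theorems end with the following standard estimate, of the type due to Chung [14].

**Lemma 3.** *Let $a>0$ and $C,U\ge0$. Suppose that $v_{t_0}\le U$, and that for $t_0\le t<T$,*

$$
0<a\beta_t\le1,\qquad v_{t+1}\le(1-a\beta_t)v_t+C\beta_t^2 .
$$

*If $\beta_t=\beta$, then $v_T\le U(1-a\beta)^{T-t_0}+C\beta/a$. If $\beta_t=c_1/(t+c_2)$ with $c_2>0$ and $\omega:=ac_1>1$, then*

$$
v_T\le U\Big(\frac{t_0+c_2}{T+c_2}\Big)^{\omega}+\frac{Cc_1^2}{(\omega-1)(T+c_2)} .
$$

*Proof.* Each bound holds at time $t_0$ and is preserved by one step of the recursion. For constant steps this is immediate. For diminishing steps, put $y=t+c_2$ and use

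$$
1-\frac\omega y\le\Big(\frac y{y+1}\Big)^\omega,\qquad
\Big(1-\frac\omega y\Big)\frac1y+\frac{\omega-1}{y^2}=\frac{y-1}{y^2}\le\frac1{y+1}.
$$

The first of these follows from Bernoulli's inequality. $\square$

### A.4 Proof of Theorem 1

In case (a), set $t^*:=\tau(\beta)$. Lemma 1 and $\|A\|\le\eta$ give $\Delta\le2\eta$. So in both cases

$$
\eta\sum_{k<t^*}\beta_k\le\frac12,\qquad\text{and}\qquad\beta_t\le h_t\le\frac1{22\eta}\quad\text{for }t\ge t^*.\tag{A.1}
$$

**Part (1): the first $t^*$ steps.** Let $\Pi$ be the orthogonal projection onto $\mathbb R\times E$. Since $\phi(s_{k+1})-\phi(s_k)\in E$, applying $\Pi$ to (3.1) gives

$$
\Theta_{k+1}=\Theta_k+\beta_k\Pi\big(A(X_k)\Theta_k+b(X_k)\big),\qquad
\|\Theta_{k+1}-\Theta_k\|\le\eta\beta_k(\|\Theta_k\|+1).\tag{A.2}
$$

Hence $\rho_0:=\max_{k\le t^*}\|\Theta_k-\Theta_0\|$ satisfies $\rho_0\le\frac12(\|\Theta_0\|+\rho_0+1)$. Thus $\rho_0\le\|\Theta_0\|+1$, and $u_{t^*}\le\xi_1$.

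**Part (2): the one-step bound.** Fix $t\ge t^*$, and put $\ell:=t-\tau(\beta_t)$ and $\nu:=\|\Theta^*\|+1$.

*Step 1. The radius.* Define

$$
\rho:=\nu+\max_{\ell\le k\le t}\|\Theta_k-\Theta^*\| .
$$

For $\ell\le k\le t$, both $\|\Theta_k-\Theta^*\|$ and $\|\Theta_k\|+1$ are at most $\rho$. By (A.2), the path $\Theta_\ell,\dots,\Theta_t$ has length at most $\eta h_t\rho\le\rho/22$. Therefore $\rho\le\nu+\|\Theta_t-\Theta^*\|+\rho/22$. Since $2(22/21)^2\le2.2$,

$$
\mathbb E\rho^2\le2.2\,(u_t+\nu^2).\tag{A.3}
$$

*Step 2. The bias.* Let

$$
\zeta(\Theta):=(\Theta-\Theta^*)^\top(M\Theta+v),\qquad M:=A(X_t)-A,\quad v:=b(X_t)-b .
$$

For any function of this form with $\|M\|,\|v\|\le\kappa$, and any two points $\Theta,\Theta'$ of the path,

$$
|\zeta(\Theta)|\le\kappa\rho^2,\qquad|\zeta(\Theta)-\zeta(\Theta')|\le2\kappa\rho\|\Theta-\Theta'\| .\tag{A.4}
$$

The second bound holds because the difference equals $(\Theta-\Theta')^\top(M\Theta+v)+(\Theta'-\Theta^*)^\top M(\Theta-\Theta')$. With $\kappa=2\eta$, it gives $\zeta(\Theta_t)\le\zeta(\Theta_\ell)+4\eta^2h_t\rho^2$.

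The point $\Theta_\ell$ is determined by $X_0,\dots,X_\ell$. So $\mathbb E\zeta(\Theta_\ell)$ is unchanged when $M$ and $v$ are replaced by their conditional expectations given these variables. By the Markov property, those expectations have norm at most $m(t-\ell)\le\beta_t$. Applying the first bound of (A.4) after this replacement yields

$$
\mathbb E\zeta(\Theta_t)\le(\beta_t+4\eta^2h_t)\,\mathbb E\rho^2 .\tag{A.5}
$$

*Step 3. The drift.* Subtract $\Theta^*$ in (A.2) and expand the square. The projection drops out of the cross term because $\Theta_t-\Theta^*\in\mathbb R\times E$. Lemma 1 then gives

$$
\|\Theta_{t+1}-\Theta^*\|^2\le(1-\Delta\beta_t)\|\Theta_t-\Theta^*\|^2+2\beta_t\zeta(\Theta_t)+\eta^2\beta_t^2\rho^2 .
$$

Take expectations and use (A.5), $\beta_t\le h_t$ and $\eta^2\ge2$:

$$
u_{t+1}\le(1-\Delta\beta_t)u_t+10\eta^2\beta_th_t\,\mathbb E\rho^2 .\tag{A.6}
$$

By (A.3) and the hypothesis $22\eta^2h_t\le\Delta/2$,

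$$
u_{t+1}\le\Big(1-\frac{\Delta\beta_t}2\Big)u_t+\frac{\xi_2}2\beta_th_t .\tag{A.7}
$$

**Part (3): the two step-size rules.** We apply Lemma 3 with $a=\Delta/2$, $t_0=t^*$ and $U=\xi_1$. Note that $a\beta_t\le\eta h_t\le1$.

In case (a), $h_t=\beta\tau(\beta)$, and the choice $C=\xi_2\tau(\beta)/2$ gives the claim.

In case (b), $c_1>2/\Delta\ge1/\eta$, so

$$
\frac{\beta_t}{\beta_\ell}=1-\frac{\tau(\beta_t)\beta_t}{c_1}\ge1-\eta h_t\ge\frac12 .
$$

Thus $h_t\le\tau(\beta_t)\beta_\ell\le2\tau(\beta_T)\beta_t$ for $t^*\le t<T$, and the choice $C=\xi_2\tau(\beta_T)$ gives the claim. $\square$

### A.5 Proof of Corollary 1

In Step 2, write

$$
\zeta(\Theta_t)=\zeta(\Theta_\ell)+\sum_{k=\ell}^{t-1}\big[\zeta(\Theta_{k+1})-\zeta(\Theta_k)\big].
$$

Both points in the $k$th summand are determined by $X_0,\dots,X_k$. Condition on these variables, and then apply (A.4) with $\kappa=m(t-k)$. This gives

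$$
\mathbb E\zeta(\Theta_t)\le\Big(\beta_t+2\eta\sum_{k=\ell}^{t-1}\beta_k\,m(t-k)\Big)\mathbb E\rho^2\le(\beta_t+4\eta^2\sigma\beta_\ell)\,\mathbb E\rho^2 .
$$

Since $\beta_t\le\sigma\beta_\ell$, inequalities (A.5)–(A.7) hold with $\min\{h_t,\sigma\beta_\ell\}$ in place of $h_t$. Part (3) now applies with $C=\xi_2\sigma/2$ in case (a) and $C=\xi_2\sigma$ in case (b). The constant $\sigma$ is finite by Lemma 2. $\square$

## B Proof of Theorem 2

**Part (1): a smooth seminorm.** Put $\Lambda:=(\ln n)/g$ and $p:=10\Lambda\ge2$, and define

$$
N(x):=\Big(\sum_{i,j}\Big|\frac{x_i-x_j}2\Big|^p\Big)^{1/p}.
$$

The sum has $n^2$ terms, so

$$
\|x\|_{\rm sp}\le N(x)\le\kappa\|x\|_{\rm sp},\qquad\kappa:=n^{2/p}=e^{g/5}.
$$

Since $0<g\le1$, we have $\kappa^2\le3/2$ and $\kappa\gamma\le(1+g/4)(1-g)\le1-3g/4$.

We use the textbook fact that $f=\|\cdot\|_p^2$ satisfies

$$
f(y+v)\le f(y)+\nabla f(y)^\top v+(p-1)f(v)
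$$

for $p\ge2$ [15, Example 5.11]. Since $N$ is the $\ell_p$ norm of a linear image, it follows that for fixed $y$ and centered $w$,

$$
\mathbb E\,N(y+w)^2\le N(y)^2+p\,\mathbb E\,N(w)^2 .\tag{B.1}
$$

**Part (2): the one-step bound.** Let $x_t:=Q_t-Q^*$. Then $x_{t+1}=y_t+\beta_tw_t$, where $y_t:=(1-\beta_t)x_t+\beta_t(H(Q_t)-Q^*)$. By Assumption 3,

$$
N(H(Q_t)-Q^*)\le\kappa\|H(Q_t)-H(Q^*)\|_{\rm sp}\le\kappa\gamma N(x_t).
$$

As $\beta_t\le1$, the triangle inequality gives $N(y_t)\le(1-\frac34g\beta_t)N(x_t)$. Apply (B.1) conditionally on $\mathcal F_t$, using $p\kappa^2\le15\Lambda$ and $(3g/4)^2\le\ln2\le\Lambda$:

$$
\begin{aligned}
\mathbb E\big[N(x_{t+1})^2\mid\mathcal F_t\big]
&\le\Big(1-\tfrac32g\beta_t+(1+15V_1)\Lambda\beta_t^2\Big)N(x_t)^2+15V_0\Lambda\beta_t^2\\
&\le(1-g\beta_t)N(x_t)^2+15V_0\Lambda\beta_t^2 .
\end{aligned}
$$

The last line uses $\beta_t\le\beta_0$ and the hypothesis on $\beta_0$.

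**Part (3): the two step-size rules.** Apply Lemma 3 to $v_t=\mathbb E\,N(x_t)^2$ with $a=g$, $C=15V_0\Lambda$, $t_0=0$ and $U=\frac32\|x_0\|_{\rm sp}^2$. Both claims follow from $\|x_T\|_{\rm sp}\le N(x_T)$. $\square$
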